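\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lap}{\nabla^2}
\DeclareMathOperator{\dist}{dist}

\title{On a globally convergent trust-region regularization for nonlinear gravimetry and its polynomial-time implementation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a Lipschitz interface from noisy measurements of its gravitational field. The equation is nonlinear and exponentially ill-posed, and it violates the tangential cone condition. We give a trust-region method that solves only convex subproblems and needs no initial guess. In every dimension and for every Lipschitz constant, the iterates decrease towards the true interface, and the final error for noise level $\delta$ is $O(|\log\delta|^{-c})$ with $c>0$. A discrete version runs in time polynomial in $|\log\delta|$, and hence polynomial in the reciprocal of the guaranteed accuracy.
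\end{abstract}

\section{Introduction}
Let $F(x)=y$ be a nonlinear ill-posed equation, for which only data $\yd$ with $\|y-\yd\|\le\delta$ are known. Iterative regularization methods are usually analyzed under two hypotheses: the initial guess is close to a solution, and $F$ satisfies a tangential cone condition such as
\begin{equation}\label{tcc}
\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le C\|\tilde x-x\|\,\|F(\tilde x)-F(x)\|.
\end{equation}
This is the setting of Hanke's Levenberg--Marquardt method \cite{hanke}. Bellavia, Morini and Riccietti \cite{bmr} introduced a trust-region variant with vanishing radius, as a step towards regularization from remote initial guesses. For such guesses they show that the gradient of the misfit tends to zero. Their regularization theorem still needs \eqref{tcc} and an iterate close to a solution.

In this paper we remove both hypotheses for the gravimetry equation on which their method is tested. Let $Q=[0,1]^m$, $m\ge1$, let $H>0$, and let $\Gamma$ be the fundamental solution of the negative Laplacian in $\R^{m+1}$. The equation is
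\begin{equation}\label{prob}
F(x)(t):=\int_Q\big[\Gamma(t-s,H-x(s))-\Gamma(t-s,H)\big]\,ds=y(t),\qquad t\in Q.
\end{equation}
The graph of $x$ separates two media of different densities, and $y$ is the vertical gravity anomaly at height $H$. For $m=1$ the kernel is, up to the factor $4\pi$, that of \cite[(5.2)]{bmr}. The case $m=2$ is the physical one.

Problem \eqref{prob} has served as a model for nonlinear regularization since Tikhonov and Glasko \cite{tg}; see also \cite{vogel}. Uniqueness goes back to Novikov and Sretensky, and logarithmic stability is classical for smooth boundaries \cite{isakov}. Hence a global minimizer of the misfit over a compact class approximates the solution. The difficulty is to compute one. The misfit is not convex, and a search through an $\eps$-net of Lipschitz functions involves at least $\exp(c\eps^{-m})$ candidates. Numerical methods for inverse gravimetry include level sets \cite{ilq} and, in the plane, reconstruction from harmonic moments \cite{gmr}. General globalization strategies either restrict the nonlinearity or the solution \cite{kal,ramlau}, or fall back on a global search, as in Harrach's recent solver for discretized coefficient problems \cite{harrach}. To our knowledge, no method has been proved to solve \eqref{prob} globally at polynomial cost, even for $m=1$.

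We give such a method. It uses only an upper bound $b<H$ for the solution $\xd$ and a bound $L$, which may be arbitrarily large, for its Lipschitz constant. Put $n=\lceil\log(1/\delta)\rceil$. After $O(n^{2m+1})$ convex subproblems the method stops at an iterate with
\begin{equation}\label{rate}
0\le x_{k_*}^\delta-\xd\le C\,n^{-c}\qquad\text{on }Q
\end{equation}
(Theorem \ref{main}). The subproblems can be replaced by convex quadratic programs, and the whole computation then takes time polynomial in $n$ (Theorem \ref{poly}). Apart from the value of the exponent, no method can improve \eqref{rate}.

As in \cite{bmr}, the radius tends to zero and the error decreases monotonically. However, we do not linearize $F$. The trust region is a box of measurable functions, whose image under $F$ has convex closure by the relaxation principle of optimal control \cite{warga}. A step is taken when the discrepancy principle excludes the whole box. This is a form of bound tightening, a standard device in global optimization \cite{obbt}. Convex programs were used to bound gravity sources by Parker \cite{parker}, and convex relaxations of discretized inverse problems are studied in \cite{km}. In general, bound tightening stalls far from the solution and must be combined with branching. Our main result, Theorem \ref{nostall}, shows that for \eqref{prob} it does not stall.

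In \S\ref{sec2} we collect the properties of \eqref{prob} that we need. In \S\ref{sec3} we define the method, and in \S\ref{sec4} we prove its global convergence. The discrete version is analyzed in \S\ref{sec5}.

\medskip\noindent{\bf Notations.}
Points of $\R^{m+1}$ are written $X=(s,z)$. We use $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the norm of $L^2(Q)$. The Laplacian is $\lap$, since $\Delta$ denotes a radius. For a function $x$ on $\R^m$, the measure $\nu_x$ is defined by $\int\varphi\,d\nu_x=\int\varphi(s,x(s))\,ds$. The positive constants $c,C$ may change from line to line. They depend only on $m,L,b,H$ and the discrepancy parameter $\tau$.

\section{The gravimetry problem}\label{sec2}
Fix $L\ge1$ and $0\le b<H$. Let $\X$ be the set of functions $x:\R^m\to\R$ that vanish outside $Q$ and satisfy
\[
x\le b,\qquad |x(s)-x(s')|\le L|s-s'|_\infty .
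\]
These functions are also $L$-Lipschitz for the Euclidean norm, and $|x|\le L/2$. Our only assumption is the following.

\begin{assumption}\label{ass}
We have $y=F(\xd)$ with $\xd\in\X$, and $\|y-\yd\|\le\delta<1$.
\end{assumption}

The local theory does not apply to \eqref{prob}, even near a flat interface. To see this, fix $j\ge1$ and $0\ne\varphi\in C_c^\infty(Q)$, and let $x_N=N^{-j-1}\varphi(s)\sin(Ns_1)$. Then $x_N\to0$ in $C^j$, and $F'(0)x_N$ decays faster than every power of $N$. By Taylor's formula,
\[
N^{2j+2}F(x_N)\to\frac14\int\partial_z^2\Gamma(\cdot-s,H)\,\varphi(s)^2\,ds .
\]
The limit is analytic on $\R^m$ and has nonzero Fourier transform, so it does not vanish identically on $Q$. Since $F(0)=0$, condition \eqref{tcc} fails.

Let $K=Q\times[-L,b]$. The function $(t,X)\mapsto\Gamma((t,H)-X)$ is analytic near the box $Q\times K$. By Bernstein's approximation theorem there are polynomials $\Gamma_N$ of degree at most $N$ such that
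\begin{equation}\label{bern}
|\Gamma((t,H)-X)-\Gamma_N(t,X)|\le Ce^{-cN}\qquad\text{on }Q\times K.
\end{equation}
This limits the attainable accuracy, by a known type of argument (cf.\ \cite{mandache}).

\begin{lemma}\label{lower}
For $0<\delta<1$, every reconstruction method has worst-case uniform error at least $c/n$ under Assumption \ref{ass}, where $n=\lceil\log(1/\delta)\rceil$.
\end{lemma}
\begin{proof}
Divide $Q$ into $(N+2)^m$ equal cubes, and let $\varphi_i$ be the $|\cdot|_\infty$-distance to the complement of the $i$th cube. For $|a|_\infty=1$ put $x_a=-\frac12\sum_i(1+a_i)\varphi_i\in\X$. The polynomials of degree at most $N$ form a space of dimension less than $(N+2)^m$. By the Borsuk--Ulam theorem, $F(x_a)$ and $F(x_{-a})$ have the same orthogonal projection onto this space for some $a$. By \eqref{bern}, $\|F(x_a)-F(x_{-a})\|\le Ce^{-cN}$, which is at most $\delta$ for some $N\le Cn$. On the other hand, $\max|x_a-x_{-a}|=1/(2N+4)$.
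\end{proof}

Let $u\in\X$ satisfy $u\ge\xd$, and put
\[
E_u=\{(s,z):s\in Q,\ -L\le z\le u(s)\},\qquad d(X)=\dist(X,E_u).
\]
For a measurable $x$ that vanishes outside $Q$ and satisfies $-L\le x\le u$, define
\[
V_x(X)=\int_Q\big[\Gamma(X-(s,\xd(s)))-\Gamma(X-(s,x(s)))\big]\,ds .
\]
This is the convolution of $\partial_z\Gamma$ with $\one_{\{z<x\}}-\one_{\{z<\xd\}}$, a function bounded by $1$ and supported in $E_u$. Therefore
\begin{equation}\label{Vx}
\lap V_x=\nu_x-\nu_{\xd},\qquad \|V_x\|_{C^{1/2}(\R^{m+1})}\le C,\qquad |V_x|\le Cd^{-m},
\end{equation}
and $V_x(\cdot,H)=y-F(x)$ on $Q$.

We show that if $x$ fits the data, then $V_x$ is small everywhere outside $E_u$. We use two standard facts on harmonic functions \cite{arrv}. The first is the three-ball inequality: for concentric balls and some $\vartheta\in(0,1)$,
\begin{equation}\label{three}
\sup_{B_{2\rho}}|V|\le C\Big(\sup_{B_\rho}|V|\Big)^{\vartheta}\Big(\sup_{B_{4\rho}}|V|\Big)^{1-\vartheta}.
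\end{equation}
The second is interior stability for the Cauchy problem. Suppose that $|V|\le1$ in a connected open set $D\supset Q\times\{H\}$, and that $V$ and $\partial_zV$ have $L^2$ norm at most $\eps$ on $Q\times\{H\}$. Then $|V|\le C\eps^c$ on each compact subset of $D$, with constants depending on $D$ and on the subset.

\begin{lemma}\label{cont}
Let $u$ and $x$ be as above, and let $n\ge1$. Suppose that a function $V$, harmonic outside $E_u$, satisfies
\[
\|V(\cdot,H)\|\le Ce^{-n},\qquad |V-V_x|\le Cn^{-1}d^{-m}.
\]
Then $|V_x|\le Cn^{-c}$ outside $E_u$. In particular, this holds if $\|F(x)-y\|\le Ce^{-n}$.
\end{lemma}
\begin{proof}
We have $|V|\le Cd^{-m}$. The function $V(s,z)+V(s,2H-z)$ is harmonic outside $K$ and its mirror image. These are two disjoint boxes, so their complement is connected. The Cauchy data of this function on $\{z=H\}$ are $(2V,0)$. Hence it is $O(e^{-cn})$ on a large fixed sphere $S$ enclosing both boxes, and on the part of $\{z=H\}$ inside $S$. It tends to zero at infinity, so the maximum principle gives the same bound outside $S$.

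Thus $|V|\le Ce^{-cn}$ on the whole plane $\{z=H\}$, and then on $\{z\ge H\}$. A bounded number of applications of \eqref{three} gives $|V|\le Ce^{-cn}$ on $S$, and hence outside $S$.

Let $X\notin E_u$ and $0<h\le1$. One of the inequalities defining $E_u$ fails at $X$, so there is a signed coordinate vector $e$ with $d(X+\rho e)\ge c\rho$ for all $\rho>0$. If $X+he$ lies inside $S$, apply \eqref{three} along a chain of balls with centres $X+\rho_je$ and radii $c'\rho_j$, where $\rho_j$ decreases geometrically from a large constant to $h$. The chain has $J\le C(1+\log(1/h))$ balls, and $|V|\le Ch^{-m}$ on their fourfold enlargements. Since $\vartheta^J\ge ch^\kappa$ for some fixed $\kappa\ge m$, we obtain in all cases
\[
|V(X+he)|\le Ch^{-m}\exp(-cnh^\kappa).
\]
By \eqref{Vx} and the hypothesis,
\[
|V_x(X)|\le Ch^{1/2}+Cn^{-1}h^{-m}+Ch^{-m}\exp(-cnh^\kappa).
\]
Take $h=n^{-1/(2\kappa)}$. The last claim is the case $V=V_x$.
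\end{proof}

\section{A trust-region method with convex subproblems}\label{sec3}
The iterates will be upper bounds for $\xd$. Given $u\in\X$, a point $\sigma\in Q$ and a radius $\Delta>0$, the trust region $\B(u,\sigma,\Delta)$ is the set of measurable functions $x$ that vanish outside $Q$ and satisfy
\begin{equation}\label{box}
\max\{-L,\ u(\sigma)-\Delta-L|s-\sigma|_\infty\}\le x(s)\le u(s),\qquad s\in\R^m.
\end{equation}
It contains $u$. If $u\ge\xd$, the Lipschitz bound on $\xd$ shows that
\begin{equation}\label{iff}
\xd\in\B(u,\sigma,\Delta)\quad\Longleftrightarrow\quad\xd(\sigma)\ge u(\sigma)-\Delta .
\end{equation}
The trust-region subproblem is to compute
\begin{equation}\label{sub}
\Phi(u,\sigma,\Delta)=\inf\{\|F(x)-\yd\|:\ x\in\B(u,\sigma,\Delta)\}.
\end{equation}
No continuity is required of $x$, and for this reason \eqref{sub} is a convex problem in the data space.

\begin{lemma}
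The closure of $F(\B(u,\sigma,\Delta))$ in $L^2(Q)$ is convex. Hence $\Phi(u,\sigma,\Delta)$ is the distance from $\yd$ to a convex set.
\end{lemma}
\begin{proof}
Let $x,x'$ lie in the trust region and let $\theta\in[0,1]$. Choose sets $A_j\subset Q$ whose indicators converge weakly$^*$ to $\theta$. The function equal to $x$ on $A_j$ and to $x'$ elsewhere lies in the trust region. Its image converges pointwise and boundedly to $\theta F(x)+(1-\theta)F(x')$.
\end{proof}

If $\Phi(u,\sigma,\Delta)>\delta$, then $\xd$ is not in the trust region, and by \eqref{iff} the bound $u$ can be lowered at $\sigma$. This leads to Algorithm 3.1. It starts from the largest element of $\X$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 3.1: regularizing trust-region method for problem \eqref{prob}}

\smallskip
Given $\tau\ge1$. Set $\Delta_0=1$ and $x_0^\delta(s)=\min\{b,\ L\dist_\infty(s,\R^m\setminus Q)\}$.

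Noisy data: set $n=\lceil\log(1/\delta)\rceil$.

For $k=0,1,\dots$
\begin{enumerate}
\item Compute $\Phi(x_k^\delta,\sigma,\Delta_k)$ at the nodes $\sigma\in Q\cap\Delta_k\mathbb Z^m$.
\item (Successful iteration.) If the value exceeds $\tau\delta$ at some node $\sigma$, choose one such node, keep $\Delta_{k+1}=\Delta_k$, and set
\[
x_{k+1}^\delta(s)=\min\{x_k^\delta(s),\ x_k^\delta(\sigma)-\Delta_k+L|s-\sigma|_\infty\}.
\]
\item (Unsuccessful iteration.) Otherwise, stop with $k_*=k$ if $\delta>0$ and $\Delta_k\le1/n$. If not, set $x_{k+1}^\delta=x_k^\delta$ and $\Delta_{k+1}=\Delta_k/2$.
\end{enumerate}}}
\end{center}

\section{Global behaviour of the method}\label{sec4}
We must show that an iteration with small radius can be unsuccessful only if the iterate $u$ is close to $\xd$. This does not follow from stability for \eqref{prob}, because the functions in \eqref{box} may oscillate arbitrarily.

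The idea is as follows. At an unsuccessful iteration, every point of the graph of $u$ is nearly touched by some $x$ whose potential $V_x$ nearly vanishes outside $E_u$. Let $V^*$ be the supremum of these potentials. Then $\lap V^*+\nu_{\xd}$ is a positive measure with nearly the same mass and mean height as $\nu_{\xd}$. We show that it nearly dominates $\nu_u$. Hence $u$ and $\xd$ have nearly the same mean.

Two lemmas are needed. The first provides a test function that exploits the cone in \eqref{box}, however steep it is.

\begin{lemma}\label{test}
There is $\kappa_1=\kappa_1(m,L)>0$ with the following property. For $p\in\R^m$ with $|p|\le L$ and $0<\eps<1$, there is a smooth $\Psi\ge0$, supported in the open unit ball of $\R^{m+1}$, such that $\|\Psi\|_{C^2}\le C\eps^{-\kappa_1}$ and
\begin{enumerate}
\item[(i)] $\lap\Psi\ge0$ in $\{z<p\cdot s\}$;
\item[(ii)] $\int\Psi(s,p\cdot s+a)\,ds\le1$ for every $a\in\R$;
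\item[(iii)] $\int\min\{\Psi(s,z):-L|s|\le z\le p\cdot s\}\,ds\ge1-\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\zeta=(p\cdot s-z)/\sqrt{1+|p|^2}$, $\Lambda=L+2$, $A=m\Lambda^{m+2}$ and $\gamma=1/(4(m+1)A)$. Put
\[
\psi_0(X)=|X|^{\gamma-m}+A\zeta|X|^{\gamma-m-1}.
\]
For $X\ne0$, since $|\zeta|\le|X|$,
\[
\lap\psi_0=\Big[(m-\gamma)(1-\gamma)-A\gamma(m+1-\gamma)\frac{\zeta}{|X|}\Big]|X|^{\gamma-m-2}\ge0 .
\]
Suppose that $s\ne0$ and $-(L+1)|s|\le z\le p\cdot s$, and let $X'=(s,p\cdot s)$. Then $|X-X'|\le\Lambda\zeta$ and $\min\{|X|,|X'|\}\ge|s|\ge|X|/\Lambda$. By the mean value theorem,
\[
|X'|^{\gamma-m}-|X|^{\gamma-m}\le m|s|^{\gamma-m-1}\Lambda\zeta\le A\zeta|X|^{\gamma-m-1}.
\]
That is,
\begin{equation}\label{wedge}
\psi_0(s,z)\ge\psi_0(s,p\cdot s)\qquad\text{if }-(L+1)|s|\le z\le p\cdot s .
\end{equation}

Fix a smooth convex $f$ with $f(a)=0$ for $a\le1$ and $f(a)=a-2$ for $a\ge3$. The function $\psi_1=f\circ\psi_0$ is nonnegative and subharmonic away from the origin. It vanishes for $|X|\ge C$ and is at most $C|X|^{\gamma-m}$. Let
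\[
I(a)=\int\psi_1(s,p\cdot s-a)\,ds,\qquad a\ge0.
\]
This function is continuous by dominated convergence, convex by subharmonicity, and zero for large $a$. Hence $I(a)\le I(0)$. Also $I(0)\ge c$.

Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. For $0<\eta\le1$ put
\[
\Psi(s,z)=I(0)^{-1}\,\psi_1(s,z-\eta)\,\chi_0\big((z-p\cdot s)/\eta\big).
\]
The singularity of $\psi_1(s,z-\eta)$ is at distance at least $c\eta$ from the support, so $\|\Psi\|_{C^2}\le C\eta^{-C}$. Properties (i) and (ii) hold by construction. For $|s|\ge\eta$, \eqref{wedge} shows that the minimum in (iii) is at least $I(0)^{-1}\psi_1(s,p\cdot s)$. So the integral in (iii) is at least $1-C\eta^\gamma$, and we take $\eta=c\eps^{1/\gamma}$. Finally, the rescaling $\Psi\mapsto C^m\Psi(C\,\cdot)$ preserves (i)--(iii) and brings the support into the unit ball.
\end{proof}

The potentials $V_x$ are subharmonic only away from the graph of $\xd$, and $u$ may be close to $\xd$ on a large irregular set. The second lemma provides one more competitor, which is separated from $\xd$ on most of $Q$. We obtain it by running a Hele-Shaw flow for a short time, in the variational form of \cite{ej,gus}. Let
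\[
P=(-1,2)^m,\qquad O=P\times(-3L,3L).
\]

\begin{lemma}\label{lift}
There is $\kappa_2=\kappa_2(m,L)>0$ with the following property. For $0<\eps\le1/8$ there are an $L$-Lipschitz function $\hat x:\R^m\to[-L,L]$, with $\hat x\ge\xd$ on $P$, and a function $\hat V\ge0$, with $\|\hat V\|_{C^{1/2}(O)}\le C$, such that
\begin{enumerate}
\item[(i)] $\lap\hat V=\nu_{\hat x}-\nu_{\xd}$ in $O$, $\hat V=0$ for $z>\hat x(s)$, and $\int_O\hat V=3^m\eps$;
\item[(ii)] $|\{s\in P:\hat x(s)-\xd(s)\le g\}|\le C(g/\eps)^{1/\kappa_2}$ for all $g>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify opposite faces of $P$ to form a torus $\T$, on which $\xd$ is $L$-Lipschitz. Let $\one_+=\one_{\{z>\xd(s)\}}$. For $0<\lambda\le\eps$, let $w_\lambda$ minimize $\int(\frac12|\nabla w|^2+\one_+w)$ over the functions $w\ge0$ on $\T\times(-3L,3L)$ that equal $\lambda$ on the bottom and $0$ on the top. We use two standard properties of this obstacle problem \cite{ks}. First, $\lap w_\lambda=\one_+\one_{\{w_\lambda>0\}}$, so that $\|w_\lambda\|_{C^{1,1/2}}\le C$. Second, $w_\lambda\le w$ for every supersolution, that is, for every nonnegative $w\in H^1$ with $\lap w\le\one_+$ and $w\ge\lambda$ on the bottom.

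(i) By comparison, $w_\lambda$ increases with $\lambda$. The function $\min\{\lambda,\frac12(L-z)_+^2\}$ is constant for $z\le L/2$ and is therefore a supersolution. So $w_\lambda\le\lambda$, and $w_\lambda=0$ for $z\ge L$. If we extend $w_\lambda$ by $\lambda$ below the bottom, the inequality $\lap w_\lambda\le\one_+$ is preserved.

Let $\xi=(\xi',\xi_z)$ with $\xi_z\ge L|\xi'|$. Then $\one_+(\cdot-\xi)\le\one_+$, so $w_\lambda(\cdot-\xi)$ is a supersolution and $w_\lambda\le w_\lambda(\cdot-\xi)$. It follows that $\{w_\lambda>0\}=\{z<f_\lambda(s)\}$ for an $L$-Lipschitz function $f_\lambda\le L$. Below the graph of $\xd$ the function $w_\lambda$ is harmonic, hence positive. Thus
\[
f_\lambda\ge\xd,\qquad\lap w_\lambda=\one_{\{\xd<z<f_\lambda\}} .
\]
The functions $\hat x=f_\eps$ and $\hat V=-\partial_zw_\eps$ satisfy (i).

(ii) Put $w_0=0$ and $f_0=\xd$. Divide $[0,\eps]$ into intervals $[\lambda,\lambda']$ of equal length $\eta$. Let $v$ be harmonic in $D=\{-3L<z<f_{\lambda'}(s)+\eta\}$ and zero on the bottom. The difference $w_{\lambda'}-w_\lambda$ vanishes near the top of $D$ and equals $\eta$ on the bottom. Green's formula gives
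\begin{equation}\label{green}
\int_\T\int_{f_\lambda(s)}^{f_{\lambda'}(s)}v\,dz\,ds=\eta\int_\T\partial_zv(s,-3L)\,ds .
\end{equation}
With $v=z+3L$ we get $\int(f_{\lambda'}-f_\lambda)\le3^m\eta$. By the Lipschitz bound, $\max(f_{\lambda'}-f_\lambda)\le C\eta^{1/(m+1)}$.

Let $A=\{f_\eps-\xd\le g\}\subset\T$, a compact set, and let $\varphi\ge\one_A$ be continuous. Now take $v$ equal to $\varphi(s)$ on the top of $D$. By Dahlberg's theorem \cite{dahlberg}, harmonic measure in a bounded Lipschitz domain is an $A_\infty$ weight with respect to surface measure. In particular \cite{cf}, a boundary set of surface measure $a$ has harmonic measure at least $ca^{\kappa_2}$. The constants depend only on the Lipschitz character and size of the domain, and on the distance of the pole from the boundary.

Apply this in the part of the periodic extension of $D$ that lies over a large fixed ball. We obtain $v(s,-2L)\ge c|A|^{\kappa_2}$ for all $s$. The mean of $v$ over $\T$ is affine in $z\in[-3L,-2L]$, so the right-hand side of \eqref{green} is at least $c\eta|A|^{\kappa_2}$.

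The domains $D$ satisfy a uniform exterior cone condition. Hence, for fixed $\varphi$, we have $v(s,z)=\varphi(s)+o(1)$ on the layer in \eqref{green} as $\eta\to0$, uniformly over the intervals. Summing \eqref{green} and letting $\eta\to0$ gives
\[
\int_\T\varphi\,(f_\eps-\xd)\,ds\ge c\eps|A|^{\kappa_2}.
\]
Letting $\varphi$ decrease to $\one_A$, we conclude that $3^mg\ge c\eps|A|^{\kappa_2}$.
\end{proof}

We can now prove that the method does not stall. The proof uses the sup-convolution familiar from the theory of viscosity solutions \cite{cil}.

\begin{theorem}\label{nostall}
Let $\xd,u\in\X$ with $\xd\le u$, and let $h>0$. Suppose that for every $\sigma\in Q$ there is $x\in\B(u,\sigma,h)$ with $|V_x|\le h$ outside $E_u$. Then $\max(u-\xd)\le Ch^c$.
\end{theorem}
\begin{proof}
Define $\eps$ by $h=\eps^{2\kappa_1+4\kappa_2+11}$. Since $u-\xd\le L$, we may assume that $\eps$ is small. Put
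\[
g=\eps^{1+\kappa_2},\qquad r=\eps^2g^4,\qquad\ell=\eps^{\kappa_1+3}r,\qquad R=\eps\ell .
\]
Then $h\ll R\ll\ell\ll r\ll g$, and
\begin{equation}\label{scales}
(g/\eps)^{1/\kappa_2}=r^{1/2}g^{-2}=\frac{\ell^2}{rh}=\eps^{-\kappa_1}\frac hR=\eps .
\end{equation}

\emph{Step 1: the envelope.}
Take $\hat x,\hat V$ from Lemma \ref{lift}, and let $\bar u=\max\{u,\hat x\}$. For each $\sigma\in P$ we choose a pair $(x_\sigma,V_\sigma)$. If $\bar u(\sigma)=\hat x(\sigma)$, we take $(\hat x,\hat V)$. Otherwise $u(\sigma)>\xd(\sigma)$, so $\sigma\in Q$, and we take the pair $(x,V_x)$ given by the hypothesis. In both cases $\|V_\sigma\|_{C^{1/2}(O)}\le C$, and
\begin{equation}\label{family}
\begin{gathered}
\lap V_\sigma=\nu_{x_\sigma}-\nu_{\xd}\ \text{ in }O,\qquad |V_\sigma|\le h\ \text{ for }z>\bar u(s),\\
\bar u(\sigma)-h-L|s-\sigma|\le x_\sigma(s)\le\bar u(s).
\end{gathered}
\end{equation}
Let $V^*=\sup_\sigma V_\sigma$, so that $\|V^*\|_{C^{1/2}(O)}\le C$. Adding the continuous function $-\Gamma*(\nu_{\xd}|_O)$ makes every $V_\sigma$ subharmonic, and therefore also $V^*$. Hence
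\[
\mu:=\lap V^*+\nu_{\xd}
\]
is a nonnegative measure on $O$.

Fix smooth cutoffs $\theta_1(s)$ and $\theta_2(z)$ with values in $[0,1]$. Let $\theta_1$ equal $1$ near $Q$ and be supported in $(-\frac12,\frac32)^m$. Let $\theta_2$ equal $1$ on $[-2L,2L]$ and be supported in $(-\frac52L,\frac52L)$. The function
\[
\Theta(s,z)=(z+3L)\,\theta_1(s)\,\theta_2(z)\ge0
\]
is harmonic near $E_u$. Outside $E_u$ we have $|V^*|\le h+\hat V$. So Lemma \ref{lift}(i) gives
\begin{equation}\label{upper}
\int\Theta\,d\mu=\int\Theta\,d\nu_{\xd}+\int V^*\lap\Theta\le\int\Theta\,d\nu_{\xd}+C\eps .
\end{equation}
In the remaining steps we show that $\int\Theta\,d\mu\ge\int\Theta\,d\nu_{\bar u}-C\eps$.

\emph{Step 2: sup-convolution.}
Let
\[
\tilde u(s)=\max_{v\in\R^m}\Big\{\bar u(s-v)-\frac{|v|^2}{2r}\Big\}.
\]
This function is $L$-Lipschitz, $\bar u\le\tilde u\le\bar u+Cr$, and $\tilde u+|s|^2/(2r)$ is convex. Every maximizer satisfies $|v|\le2Lr$. On $O'=\{X\in O:\dist(X,\partial O)>1/4\}$ define
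\[
W(s,z)=\sup_{\sigma\in P,\ |v|\le2Lr}V_\sigma\Big(s-v,\ z+\frac{|v|^2}{2r}\Big).
\]
The translations have length at most $Cr$, so $|W-V^*|\le Cr^{1/2}$. By \eqref{family}, each function under the supremum is bounded by $h$ in absolute value for $z>\tilde u(s)$, and is subharmonic in $O''=O'\cap\{z>\xd(s)+g/8\}$. The continuous function $W$ has the same two properties. Let $\omega=\lap W$, a nonnegative measure on $O''$.

Choose a smooth $\chi$ with values in $[0,1]$ such that $\chi=0$ for $z<\xd(s)+g/4$, $\chi=1$ for $z>\xd(s)+g/2$, and $\|\chi\|_{C^2}\le Cg^{-2}$. Since $\chi$ vanishes on the graph of $\xd$, we have $\int V^*\lap(\Theta\chi)=\int\Theta\chi\,d\mu$. Therefore
\begin{equation}\label{compare}
\int\Theta\chi\,d\omega=\int W\lap(\Theta\chi)\le\int\Theta\chi\,d\mu+Cr^{1/2}g^{-2}\le\int\Theta\,d\mu+C\eps .
\end{equation}

\emph{Step 3: good cubes.}
Consider the cubes $q$ of a grid of side $\ell$ that meet the support of $\theta_1$. Let $\Sigma$ be the Laplacian in $\R^m$ of $\tilde u+|s|^2/(2r)$. It is a nonnegative measure, and $\Sigma(P)\le C/r$.

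Let $s_q$ be the centre of $q$, and let $p_q$ be a subgradient of $\tilde u+|s-s_q|^2/(2r)$ at $s_q$. Then $|p_q|\le L$, and
\[
\varphi(s)=\tilde u(s)+\frac{|s-s_q|^2}{2r}-\tilde u(s_q)-p_q\cdot(s-s_q)
\]
is convex, nonnegative and zero at $s_q$. Its mean $M(\rho)$ over the sphere of radius $\rho$ about $s_q$ is convex in $\rho$, with $M(0)=0$. Hence
\[
M(\rho)\le\rho M'(\rho+)\le C\rho^{2-m}\,\Sigma(\bar B_\rho(s_q)).
\]
The sub-mean value inequality gives $\max_q\varphi\le CM(2\sqrt m\,\ell)$. So there is an affine function $a_q$ with slope $p_q$ such that
\[
\tilde u\le a_q\le\tilde u+e_q\ \text{ on }q,\qquad e_q=C\ell^2/r+C\ell^{2-m}\,\Sigma(\bar B_{2\sqrt m\ell}(s_q)).
\]
These balls have bounded overlap, so $\sum_q\ell^me_q\le C\ell^2/r$.

Call $q$ good if $e_q\le h$ and $\hat x-\xd>g$ at some point of $q$. By the last estimate, Lemma \ref{lift}(ii) and \eqref{scales}, the cubes that are not good have total measure at most $C\eps$.

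\emph{Step 4: the mass over a good cube.}
Let $q$ be good, and let $q'$ be the concentric cube of side $\ell-2R$. For $s_0\in q'$ put $X_0=(s_0,a_q(s_0))$, and let $Z_q$ be the union of the open balls $B_R(X_0)$. It lies over the interior of $q$. Every point of $Z_q$ is within $Cr$ of $(s,\bar u(s))$ for every $s\in q$. Since $q$ is good and $r\ll g$, it follows that $Z_q\subset O''$ and $\chi=1$ on $Z_q$.

Take $\Psi$ from Lemma \ref{test} with $p=p_q$, and put $\Psi_{s_0}(X)=R^{-m}\Psi((X-X_0)/R)$. Let $v$ be a maximizer in the definition of $\tilde u(s_0)$, let $\sigma=s_0-v\in P$, and set
\[
V(s,z)=V_\sigma\Big(s-v,\ z+\frac{|v|^2}{2r}\Big),\qquad x(s)=x_\sigma(s-v)-\frac{|v|^2}{2r}.
\]
Then $V\le W$, and $\lap V=\nu_x$ in $O''$. By \eqref{family}, $\tilde u(s_0)-h-L|s-s_0|\le x(s)\le\tilde u(s)$. Hence, for $s\in q$,
\[
-2h-L|s-s_0|\le x(s)-a_q(s_0)\le p_q\cdot(s-s_0).
\]
Lemma \ref{test}(iii), the Lipschitz bound on $\Psi$ and \eqref{scales} give
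\[
\int\Psi_{s_0}\,d\nu_x\ge1-\eps-C\eps^{-\kappa_1}h/R\ge1-C\eps .
\]
Below the graph of $a_q$, both $W-V$ and $\lap\Psi_{s_0}$ are nonnegative. At points of $Z_q$ above this graph we have $z>\tilde u(s)$, so $|W-V|\le2h$. Since $\|\lap\Psi_{s_0}\|_{L^1}\le C\eps^{-\kappa_1}/R$,
\[
\int\Psi_{s_0}\,d\omega-\int\Psi_{s_0}\,d\nu_x=\int(W-V)\lap\Psi_{s_0}\ge-C\eps .
\]
Thus $\int\Psi_{s_0}\,d\omega\ge1-C\eps$ for all $s_0\in q'$. By Lemma \ref{test}(ii), $\int_{q'}\Psi_{s_0}(X)\,ds_0\le\one_{Z_q}(X)$ for every $X$. Integrating over $s_0$, we obtain
\begin{equation}\label{mass}
\omega(Z_q)\ge(1-C\eps)(\ell-2R)^m\ge(1-C\eps)\,\ell^m .
\end{equation}

\emph{Step 5: conclusion.}
The sets $Z_q$ are disjoint, and on $Z_q$ we have $\Theta\chi\ge\Theta(s,\bar u(s))-Cr$ for every $s\in q$. Summing \eqref{mass} over the good cubes and using Step 3 gives
\[
\int\Theta\chi\,d\omega\ge\int\Theta\,d\nu_{\bar u}-C\eps .
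\]
With \eqref{compare} and \eqref{upper}, this yields $\int\theta_1(\bar u-\xd)\,ds\le C\eps$. The integrand is nonnegative, so $\int_Q(u-\xd)\,ds\le C\eps$. Since $u-\xd$ is nonnegative, $2L$-Lipschitz and zero outside $Q$, we conclude that $\max(u-\xd)\le C\eps^{1/(m+1)}$.
\end{proof}

The regularizing properties of the method follow.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. The iterates of Algorithm 3.1 have the following properties.
\begin{enumerate}
\item[(i)] They belong to $\X$, and $\xd\le x_{k+1}^\delta\le x_k^\delta$.
\item[(ii)] If $\delta>0$, the algorithm stops after at most $Cn^{m+1}$ iterations and $Cn^{2m+1}$ subproblems.
\item[(iii)] If $\delta>0$, then $\max|x_{k_*}^\delta-\xd|\le Cn^{-c}$.
\item[(iv)] If $\delta=0$, then $\max|x_k^0-\xd|\le Ck^{-c}$ for all $k\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We have $x_0^\delta\in\X$ and $x_0^\delta\ge\xd$. Suppose that the same holds for $x_k^\delta$, and that iteration $k$ is successful at $\sigma$. Since $\|F(\xd)-\yd\|\le\delta$, the trust region does not contain $\xd$. By \eqref{iff}, $\xd(\sigma)<x_k^\delta(\sigma)-\Delta_k$, and the Lipschitz bound gives $\xd\le x_{k+1}^\delta\le x_k^\delta$. In particular $x_{k+1}^\delta$ vanishes outside $Q$, so it lies in $\X$.

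(ii) For the radius $\Delta$ there are at most $(2/\Delta)^m$ nodes. Each successful iteration lowers the value at one node by $\Delta$, and all values stay in $[-L/2,L/2]$. So at most $1+2^mL\Delta^{-m-1}$ iterations use this radius. The last radius exceeds $1/(2n)$, and summing over the radii gives the bounds.

(iii) Let $u=x_{k_*}^\delta$ and $\Delta=\Delta_{k_*}\le1/n$. Given $\sigma\in Q$, choose a node $\sigma'$ with $|\sigma-\sigma'|_\infty\le\Delta/2$. Then
\[
\B(u,\sigma',\Delta)\subset\B(u,\sigma,(1+L)\Delta).
\]
The last iteration is unsuccessful and $\delta\le e^{1-n}$, so the first set contains some $x$ with $\|F(x)-y\|\le Ce^{-n}$. By Lemma \ref{cont}, $|V_x|\le Cn^{-c}$ outside $E_u$. Theorem \ref{nostall} now applies with $h=(1+L)/n+Cn^{-c}$.

(iv) At the unsuccessful iteration with radius $\Delta$, all the infima \eqref{sub} are zero. The argument for (iii), with $n=1/\Delta$, bounds the error by $C\Delta^c$. By the count in (ii), this iteration has index at most $C\Delta^{-m-1}$. By (i), the error never increases.
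\end{proof}

For convergence alone, $L$ and $b$ need not be known. Choose $\delta_j\downarrow0$ so that the bound in (iii), for $L=j$ and $b=(1-1/j)H$, is at most $1/j$ when $\delta\le\delta_j$. Use these parameters for $\delta_{j+1}<\delta\le\delta_j$. The resulting method is regularizing for every Lipschitz interface that is supported in $Q$ and lies strictly below the measurement plane.

\section{Implementation in polynomial time}\label{sec5}
Problem \eqref{sub} must be solved to accuracy $\delta\approx e^{-n}$, so a direct discretization would need an exponentially fine grid. We avoid this by allowing a small signed correction that absorbs the quadrature error. Its existence follows from a norming-set argument of the kind used in \cite{jsw}.

Let $\eta=n^{-4}\le1/2$, and divide $Q$ into cubes $q_i$ of side $\eta$ and centres $s_i$. Given $u,\sigma,\Delta$, let $G$ be the set of points $(s_i,j\eta)\in E_u$ with $j\in\mathbb Z$. Let $G_i$ consist of the points of $G$ over $s_i$ with
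\[
j\eta\ge u(\sigma)-\Delta-L|s_i-\sigma|_\infty-\eta .
\]
It is not empty, since we may take $j=\lfloor u(s_i)/\eta\rfloor$. Put $y_0=\int_Q\Gamma(\cdot-s,H)\,ds$. We replace \eqref{sub} by
\begin{equation}\label{qp}
\begin{aligned}
\hat\Phi(u,\sigma,\Delta)=\min_{\alpha,\beta\in\R^G}\ &\Big\|\sum_{X\in G}(\alpha_X+\beta_X)\,\Gamma((\cdot,H)-X)-y_0-\yd\Big\|\\
\text{s.t. }\ &\alpha\ge0,\quad\alpha=0\text{ outside }\textstyle\bigcup_iG_i,\quad\sum_{X\in G_i}\alpha_X=\eta^m\text{ for all }i,\\
&\textstyle\sum_{X}\beta_X=0,\quad\sum_X|\beta_X|\le1/n .
\end{aligned}
\end{equation}
After squaring the objective, this is a convex quadratic program with $O(n^{4m+4})$ variables. We identify $\alpha$ and $\beta$ with measures on $G$.

\begin{lemma}\label{disc}
There is $\delta_0=\delta_0(m,L,b,H)>0$ such that the following holds under Assumption \ref{ass}, for $0<\delta\le\delta_0$ and $\xd\le u\in\X$.
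\begin{enumerate}
\item[(i)] If $\xd\in\B(u,\sigma,\Delta)$, then $\hat\Phi(u,\sigma,\Delta)\le2\delta$.
\item[(ii)] If $\hat\Phi(u,\sigma,\Delta)\le4\delta$, then some $x\in\B(u,\sigma,\Delta)$ satisfies $|V_x|\le Cn^{-c}$ outside $E_u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu$ be the restriction of $\nu_{\xd}$ to $Q\times\R$.

(i) Choose $N\le Cn$ such that the error in \eqref{bern} is at most $\delta/3$. Let $\pi$ be a polynomial on $\R^{m+1}$ of degree at most $N$. On a convex body of minimal width $w$, Markov's inequality states that $\max|\nabla\pi|\le4N^2w^{-1}\max|\pi|$ \cite{wil}. Every $(s,z)\in E_u$ lies in the convex set
\[
\{(s',z'):s'\in Q,\ -L\le z'\le u(s)-L|s'-s|_\infty\}\subset E_u,
\]
whose width is at least $c$. Any two points of $E_u$ are joined in $E_u$ by a path of length at most $C$ times their distance: take the segment and replace $z$ by $\min\{z,u(s)\}$. Hence $\pi$ is Lipschitz on $E_u$ with constant $CN^2\max_{E_u}|\pi|$. Every point of $E_u$ is within $C\eta$ of $G$, and $\eta N^2\le Cn^{-2}$. For large $n$ it follows that $\max_{E_u}|\pi|\le2\max_G|\pi|$.

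Let $\alpha$ put mass $\eta^m$ at each point $(s_i,\eta\lfloor\xd(s_i)/\eta\rfloor)$, which belongs to $G_i$. For large $n$,
\[
\Big|\int\pi\,d(\nu-\alpha)\Big|\le C\eta N^2\max_G|\pi|\le\frac1n\max_G|\pi| .
\]
By the Hahn--Banach theorem there is $\beta$ with $\sum|\beta_X|\le1/n$ such that $\alpha+\beta-\nu$ annihilates all these polynomials. Taking $\pi=1$ gives $\sum\beta_X=0$, so $(\alpha,\beta)$ is feasible. The measure $\alpha+\beta-\nu$ has total variation at most $3$. By \eqref{bern}, its potential is bounded by $\delta$ on $Q\times\{H\}$. So the objective is at most $2\delta$.

(ii) Let $(\alpha,\beta)$ be optimal. Split $q_i$ into sets of measures $\alpha_X$, $X\in G_i$. On the set belonging to $X$, let $x(s)$ be the point of the interval \eqref{box} nearest to the height of $X$. Then $x\in\B(u,\sigma,\Delta)$ and $|(s,x(s))-X|\le C\eta$.

The function $V=\Gamma*(\nu-\alpha-\beta)$ is harmonic outside $E_u$, and $\|V(\cdot,H)\|\le5\delta$. Since $\Gamma$ is radial,
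\[
|\Gamma(X-Y)-\Gamma(X-Y')|\le C|Y-Y'|\,d(X)^{-m}\qquad\text{for }Y,Y'\in E_u .
\]
Together with $\sum\beta_X=0$, this gives $|V-V_x|\le C(\eta+1/n)d^{-m}$. Lemma \ref{cont} completes the proof.
\end{proof}

To count bit operations we need a finite description of the input. We fix $m$ and rational $L,b,H$. We suppose that $\delta$ is a rational number with $O(n)$ bits, and that $\yd$ is a polynomial of degree $O(n)$ whose coefficients are rational numbers with $O(n)$ bits. This loses nothing essential. By \eqref{bern}, $y$ is within $\delta$ of a polynomial of degree $Cn$, so projecting and rounding arbitrary data at most triples the noise level.

\begin{theorem}\label{poly}
Let Assumption \ref{ass} hold with $0<\delta\le\delta_0$. Run Algorithm 3.1 with $\tau=3$, replacing each value $\Phi$ by any number within $\delta$ of $\hat\Phi$. Then statements (i)--(iii) of Theorem \ref{main} remain true. For input of the above form, the algorithm can be carried out in a number of bit operations polynomial in $n$.
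\end{theorem}
\begin{proof}
At a successful node $\hat\Phi>2\delta$, so $\xd$ is not in the trust region by Lemma \ref{disc}(i). This is all that was used for (i) and (ii). At an unsuccessful iteration $\hat\Phi\le4\delta$ at every node, and Lemma \ref{disc}(ii) supplies the functions needed in the proof of (iii).

Each iterate is the minimum of $x_0^\delta$ and at most $Cn^{m+1}$ cones, whose vertices have rational coordinates with a common denominator of size $O(n)$. So the sets $G$ and $G_i$ can be formed in polynomial time. The explicit analytic functions $\Gamma((\cdot,H)-X)$ and $y_0$ can be approximated within $\delta/10$ by rational polynomials of degree $O(n)$ in polynomial time, for instance by Chebyshev interpolation of the kernel. This changes the objective in \eqref{qp} by less than $\delta/2$. The result is a rational convex quadratic program of polynomial size, which can be solved in polynomial time \cite{ktk}. At most $Cn^{2m+1}$ such programs occur.
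\end{proof}

In terms of the accuracy $\eps$, take $n$ of order $\eps^{-1/c}$ and use $e^{-n}$, suitably rounded, as the nominal noise level. Every $\xd\in\X$ is then recovered within $\eps$ in time polynomial in $1/\eps$, from any data of at least this precision. By Lemma \ref{lower}, exponentially precise data are necessary for any method.

\section{Conclusions}
We have shown that the gravimetry equation \eqref{prob} can be regularized globally, in every dimension, by polynomially many convex programs. The method needs no close initial guess, tangential cone condition or source condition, and the interface need not be small or have small slope. Each iterate is a guaranteed upper bound for the solution.

The exponent $c$ in \eqref{rate} depends on $L$, and we do not claim that it is sharp. The degree of the polynomial cost bound is high, and we have not tested the method numerically. The algorithm can be formulated for other integral equations of Urysohn type, but our convergence proof uses the Laplace equation and does not cover the second kernel of \cite{bmr}. Nor does it decide whether the Gauss--Newton iteration of that paper converges globally on \eqref{prob}.

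\end{document}
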